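# Identifying effective scenarios in sampled mixed-integer convex distributionally robust programs with total variation distance

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario of a distributionally robust program is effective if forcing its probability to zero lowers the optimal value. For the total variation distance, the known easy-to-check conditions require convexity and leave some scenarios undetermined. We address both restrictions when the $n$ scenarios are an i.i.d. sample with equal nominal probabilities and the level of robustness is fixed in $(0,1)$. The feasible set may be a union of $K$ compact convex pieces of dimension at most $m$, with costs that are continuous and convex on each piece. Let $d=m+1+\lceil\ln K\rceil$. We prove that, for every sampling distribution, one comparison with the Value-at-Risk classifies all but $O(\sqrt{nd})$ scenarios correctly in expectation. For $2\le d\le n$, no rule that sees only the optimal decision and its scenario costs has a better worst-case order. We then classify every scenario exactly with $O(\sqrt{nd}\,\ln(e+n/d))$ re-solves in expectation. For finite feasible sets with $\ln n\ll\ln K\ll n$, this order is optimal among procedures that access the problem only by re-solving it. A further error bound covers unequal nominal probabilities.

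**Keywords** Distributionally robust optimization · Effective scenarios · Mixed-integer programming · Scenario analysis

**Mathematics Subject Classification** 90C15 · 90C11 · 90C47

## 1 Introduction

The scenarios of a stochastic program are often historical observations or the output of a simulation. A decision maker who distrusts their nominal probabilities can hedge against all nearby distributions. After the model is solved, it is useful to know which observations are responsible for its optimal value, since these are the data most worth checking.

To make this precise, let $\Omega=\{1,\dots,n\}$ index the scenarios. Let $\mathbb X$ be a non-empty compact subset of a Euclidean space, and let $h_\omega:\mathbb X\to\mathbb R$ be the continuous cost in scenario $\omega$. Given a probability vector $\mathbf q$ with positive entries and a level of robustness $\gamma\in(0,1)$, consider

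$$\min_{x\in\mathbb X}\Big\{f(x):=\max_{\mathbf p\in\mathcal P_\gamma}\sum_{\omega\in\Omega}p_\omega h_\omega(x)\Big\},\tag{DRSP-V}$$

where $\mathcal P_\gamma$ consists of the probability vectors with $\frac12\sum_\omega|p_\omega-q_\omega|\le\gamma$. Rahimian, Bayraksan and Homem-de-Mello [13] call a set of scenarios *effective* if the optimal value drops when their probabilities are forced to zero. Applying this definition to each scenario takes $n$ further optimization problems.

The main results of [13], Theorems 1–3, replace much of this work by conditions checked at one optimal solution. For convex problems, scenarios whose cost is above the Value-at-Risk (VaR) are effective, and those strictly below it are ineffective. Scenarios at the VaR may remain undetermined. They were few in the experiments of [13], but the theory gives no bound on how many effective scenarios are among them. Convexity is also essential: one binary variable can make every scenario below the VaR effective (Example 1).

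How much can be learned from one optimal solution when ties and integer variables are present? And how much work does it take to finish the classification? We answer both questions for independently sampled scenarios. We assume no density, moment bound, uniqueness or nondegeneracy.

The conditions of [13] were extended to convex multistage problems in [14]. Zhou and Bayraksan [16] relate effectiveness to worst-case probabilities for distance-based ambiguity sets. They also give sufficient conditions for the Wasserstein distance, which recover those of [13] in the total variation case. We know of no earlier bound on the number of effective scenarios that such conditions miss in sampled problems.

Our analysis is related to the scenario approach and to stable sample compression [1,2,3,8]. That literature bounds an out-of-sample probability in terms of the size of a subsample that reproduces the solution. Here the indispensable scenarios typically number a constant fraction of $n$, and their number is itself the unknown. We use several ideas from this and neighboring areas:

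- the Helly argument of [2] and the sampling lemma of [4,7];
- an Efron-type identity for stopping sets (see [3,11,12] for related formulas);
- Dudley's chaining method (see [15]) and binary splitting from group testing [6].

A rate $\sqrt{n\ln K}$ also occurs in Kane's theorem on the average sensitivity of an intersection of $K$ halfspaces [10]. The example behind our Theorem 5 is similar in spirit to his lower bound.

The contributions are as follows. They concern i.i.d. scenarios, fixed $\gamma$, and problems with at most $K$ convex pieces of dimension at most $m$. We write $d=m+1+\lceil\ln K\rceil$.

(i) With equal nominal probabilities, the comparison with the VaR labels every scenario and makes $O(\sqrt{nd})$ errors in expectation. A random set of $s$ scenarios labeled ineffective is jointly ineffective with probability $1-O(s\sqrt{d/n})$.

(ii) For $2\le d\le n$, the order $\sqrt{nd}$ is optimal among rules based on the optimal decision and its costs. This includes the convex case $K=1$.

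(iii) We give an explicit bound for unequal nominal probabilities. Its leading constant is sharp for equal probabilities when $m=0$ and $\ln n\ll\ln K\ll n$.

(iv) With equal probabilities, an expected $O(\sqrt{nd}\,\ln(e+n/d))$ re-solves give the exact classification. In the regime just mentioned, every procedure based only on re-solving needs this many in the worst case.

Section 2 collects the deterministic facts that we need. Section 3 states the main results and then proves them. Section 4 discusses limitations and open questions. One probabilistic lemma, Lemma A-1, is proved in the Appendix.

## 2 Effectiveness of scenarios without convexity

Following [13], the *assessment problem* of $\mathcal F\subseteq\Omega$ is

$$v(\mathcal F):=\min_{x\in\mathbb X}f^{\rm A}(x;\mathcal F),\qquad f^{\rm A}(x;\mathcal F):=\max\Big\{\sum_\omega p_\omega h_\omega(x):\mathbf p\in\mathcal P_\gamma,\ p_\omega=0\text{ for }\omega\in\mathcal F\Big\}.$$

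Write $\mathbb Q(\mathcal F)=\sum_{\omega\in\mathcal F}q_\omega$. If $\mathbb Q(\mathcal F)>\gamma$, the inner problem is infeasible and $v(\mathcal F)=-\infty$.

The set $\mathcal F$ is *effective* if $v(\mathcal F)<v(\emptyset)$, and *ineffective* otherwise. Subsets of ineffective sets are ineffective. We write $\mathbf h(x)=(h_\omega(x))_{\omega\in\Omega}$, and $\mathrm{VaR}_\gamma[\mathbf h(x)]$ for its left $\gamma$-quantile under $\mathbf q$.

### 2.1 Motivating example

*Example 1* Let $n$ be even, $q_\omega=1/n$, $\gamma=1/2$ and $\mathbb X=\{0,1\}$. Set
$$h_\omega(0)=\omega,\qquad h_\omega(1)=n+1-\omega+\tfrac1{2n}.$$
Then $f(1)=f(0)+1/(2n)$, so $x^*=0$ is the unique optimal decision.

Each scenario $\omega\le n/2$ is at or below the VaR at $x^*$, but exceeds the VaR at $x=1$ by at least one. By (2) below, its removal lowers the worst-case cost of $x=1$ by at least $1/n$. Hence all these scenarios are effective. □

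Thus Theorem 1 of [13] fails with only two decisions. The example depends on a near tie between them. Our results show that sampling limits the damage caused by near ties, whatever the distribution.

### 2.2 Definition and properties

For $\theta=(x,\eta)\in\mathbb X\times\mathbb R$ and $I\subseteq\Omega$, define
$$\ell_\omega(\theta)=(h_\omega(x)-\eta)_+,\qquad \Phi_I(\theta)=\eta+\sum_{\omega\in I}q_\omega\ell_\omega(\theta)+\gamma\max_{\omega\in I}\ell_\omega(\theta),$$
where an empty maximum is zero. Linear programming duality gives

$$f^{\rm A}(x;\mathcal F)=\min_{\eta\in\mathbb R}\Phi_{\Omega\setminus\mathcal F}(x,\eta)\qquad\text{if }\mathbb Q(\mathcal F)\le\gamma.\tag{1}$$

For $\mathcal F=\emptyset$, the minimum is attained at $\eta=\mathrm{VaR}_\gamma[\mathbf h(x)]$. These facts are equations (13) and (5) of [13], with $\eta=\mu-\lambda/2$; see also [9]. They concern a fixed $x$ and do not use convexity.

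Evaluating (1) at the VaR gives the inequality behind [13, Lemma A-2]:

$$f^{\rm A}(x;\{\omega\})\le f(x)-q_\omega\big(h_\omega(x)-\mathrm{VaR}_\gamma[\mathbf h(x)]\big)_+.\tag{2}$$

**Definition 1** For an optimal solution $x^*$, let
$$U(x^*)=\{\omega\in\Omega:h_\omega(x^*)\le\mathrm{VaR}_\gamma[\mathbf h(x^*)]\}.$$
The *VaR rule* labels the scenarios of $U(x^*)$ ineffective and all others effective.

By (2), the label "effective" is always correct, and every ineffective set is contained in $U(x^*)$. The only possible errors are effective scenarios inside $U(x^*)$.

## 3 Identifying effectiveness of sampled scenarios for DRSP-V

### 3.1 Assumptions and notation

We make two assumptions.

**(A1)** $h_\omega(x)=h(x,\xi_\omega)$, where $\xi_1,\dots,\xi_n$ are independent with an arbitrary common distribution $P$ on a measurable space $\Xi$. The function $h$ is continuous in $x$ and measurable in $\xi$. The vector $\mathbf q$ does not depend on the sample. Repeated observations count as separate scenarios.

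**(A2)** $\mathbb X$ is a union of at most $K$ non-empty compact convex sets $\mathbb X_k$ of dimension at most $m$, and $h(\cdot,\xi)$ is convex on each $\mathbb X_k$.

The convex setting of [13] has $K=1$. In a bounded mixed-integer convex program, $m$ counts the continuous variables and $K$ the feasible integer vectors. The case $m=0$ allows arbitrary real costs on a finite feasible set, such as a binary first stage with integer recourse.

An *instance* is a triple $(\mathbb X,h,P)$. We let $x^*$ be any optimal solution, selected measurably from the sample. Set
$$d=m+1+\lceil\ln K\rceil,\qquad \nu=\min\{|\mathcal F|:\mathbb Q(\mathcal F)\ge\gamma\}.$$
Then $|U(x^*)|\ge\nu$, and $\nu=\lceil\gamma n\rceil$ for equal probabilities.

Let $Z$ be the number of errors of the VaR rule. For $1\le s<\nu$, let $\pi_s$ be the fraction of the $s$-element subsets of $U(x^*)$ that are ineffective. The letters $C$ and $c$ denote positive constants that depend only on $\gamma$ and may change from line to line.

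### 3.2 Main results

We first bound the error of the VaR rule (Theorems 1 and 2). We then remove the error by re-solving (Theorem 3). Finally, we give matching lower bounds (Theorems 4 and 5).

**Theorem 1** (Easy-to-check classification) *Suppose (A1) and (A2) hold and $q_\omega=1/n$ for all $\omega$. Then*
$$\mathbb E Z\le C\sqrt{nd},\qquad\text{and}\qquad \mathbb E\pi_s\ge1-Cs\sqrt{d/n}\quad\text{for }1\le s<\nu.$$

In particular, when $K=1$, the scenarios left undetermined by [13] contain only $O(\sqrt{n(m+1)})$ effective ones in expectation, however many scenarios tie at the VaR. The bound on $\pi_s$ is a counterpart of the result on unions in [13, Theorem 4]. It includes tied scenarios and integer variables.

**Theorem 2** (General nominal probabilities) *Suppose (A1) and (A2) hold. Let $b=m+1$, and let $s\ge1$ be an integer with $\nu_s:=\nu-b-s\ge1$. With $D=\ln K+b\ln(en/b)$,*
$$\mathbb E\pi_s\ge\exp\left(-s\left[\sqrt{2D\Big(\frac1{\nu_s}-\frac1n\Big)}+\frac{D+b+s}{\nu_s}\right]\right).$$

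One ineffective set certifies all its members at once. This suggests the following procedure.

**Algorithm 1** Exact classification

*Step 0.* Solve (DRSP-V) and label the scenarios outside $U(x^*)$ effective. List $U(x^*)$ in a uniformly random order. This list is the first block.

*Step 1.* While an untreated block remains, solve its assessment problem.

- If the block is ineffective, label all its scenarios ineffective.
- If it is an effective singleton, label that scenario effective.
- Otherwise, cut it into two consecutive blocks whose sizes differ by at most one.

**Theorem 3** (Exact classification) *Algorithm 1 always labels every scenario correctly. Under the assumptions of Theorem 1, it solves at most $C\sqrt{nd}\,\ln(e+n/d)$ assessment problems in expectation.*

**Theorem 4** (Optimality of the VaR rule) *Let $q_\omega=1/n$, let $(m,K)\ne(0,1)$, and let $n$ exceed a threshold depending only on $\gamma$. There is an instance satisfying (A1) and (A2), with costs affine in $x$, on which every labeling determined by $x^*$ and $\mathbf h(x^*)$ makes at least $c\min\{n,\sqrt{nd}\}$ errors in expectation.*

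A *re-solving procedure* knows $n$, $\mathbf q$, $\gamma$ and $K$, and submits sets $\mathcal F$ adaptively. For each set it receives $v(\mathcal F)$. When this value is finite, it also receives an optimal decision and the costs of that decision in all scenarios. The procedure may be randomized, but it must label all scenarios correctly on every problem with at most $K$ decisions. Algorithm 1 is such a procedure.

**Theorem 5** (Sharp constant and optimality of Algorithm 1) *Fix $\gamma$, and let $m=0$ and $q_\omega=1/n$. Let $n\to\infty$ with $\ln K/\ln n\to\infty$ and $(\ln K)/n\to0$. Put*
$$\varepsilon=\sqrt{\frac{2(1-\gamma)\ln K}{\gamma n}}.$$

*(i) If $s\ge1$ and $s\varepsilon$ stays bounded, the infimum of $\mathbb E\pi_s$ over instances satisfying (A1) and (A2) is $\exp(-(1+o(1))s\varepsilon)$.*

*(ii) For all large $n$, there is such an instance on which every re-solving procedure submits at least $c\sqrt{n\ln K}\,\ln(n/\ln K)$ sets in expectation.*

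### 3.3 Proofs

We first reduce the upper bounds to a comparison between the empirical and the true probability of a low cost. We make that comparison using auxiliary convex problems. The lower bounds come last. We write $(z)_r=z(z-1)\cdots(z-r+1)$, and say that scenario $\omega$ lies in $A\subseteq\Xi$ if $\xi_\omega\in A$.

#### 3.3.1 Preliminary results for the assessment problem

Fix $\mathcal F$ with $|\mathcal F|=s<\nu$, and put $I=\Omega\setminus\mathcal F$. Since $\mathbb Q(\mathcal F)<\gamma$, we have $\Phi_I\to\infty$ as $|\eta|\to\infty$, uniformly in $x$. Hence the sublevel sets of $\Phi_I$ are compact.

Consider the functions
$$N(\theta)=|\{\omega\in I:h_\omega(x)\le\eta\}|,\qquad a(\theta)=P\{\xi:h(x,\xi)\le\eta\}.$$
Both are upper semicontinuous, the second by Fatou's lemma. Let $N_I$ and $a_I$ be their respective maxima over the minimizers of $\Phi_I$.

At a minimizer, let $G=\{\omega\in I:h_\omega(x)>\eta\}$. If $G\neq\emptyset$, the right derivative of $\Phi_I$ in $\eta$ is $1-\mathbb Q(G)-\gamma$, and it is nonnegative. So $\mathbb Q(\Omega\setminus G)\ge\gamma$ in all cases, which gives

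$$N_I+s\ge\nu.\tag{3}$$

**Lemma 1** *Under (A1),*

$$\mathbb E\pi_s\ge\binom ns^{-1}\sum_{|I|=n-s}\mathbb E\left[\Big(\frac{na_I}{N_I+s}\Big)^s\right].\tag{4}$$

*In particular, if $\mathbb E\ln\frac{N_I+s}{na_I}\le g$ for all such $I$, then $\mathbb E\pi_s\ge e^{-sg}$.*

*Proof* Condition on the scenarios in $I$, and take a minimizer $\theta$ of $\Phi_I$ with $a(\theta)=a_I$. With conditional probability $a_I^s$, we have $\ell_\omega(\theta)=0$ for all $\omega\in\mathcal F$.

On this event, $\Phi_\Omega(\theta)=\Phi_I(\theta)$. Since $\Phi_\Omega\ge\Phi_I$ everywhere, $\mathcal F$ is ineffective and every minimizer of $\Phi_\Omega$ minimizes $\Phi_I$. Applying this to $(x^*,\mathrm{VaR}_\gamma[\mathbf h(x^*)])$ gives $|U(x^*)|\le N_I+s$. Therefore
$$\mathbb E\left[\mathbf 1\{\mathcal F\text{ is ineffective}\}\binom{|U(x^*)|}{s}^{-1}\right]\ge\mathbb E\left[a_I^s\binom{N_I+s}{s}^{-1}\right].$$

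Sum over $\mathcal F$. The left sides add up to $\mathbb E\pi_s$, because all ineffective sets lie in $U(x^*)$. Now (4) follows from $\binom ns/\binom js\ge(n/j)^s$ for $s\le j\le n$. The last claim is Jensen's inequality. □

Now assume (A2) and fix $\alpha>0$. For a piece $k$ and $R\subseteq I$, let $\theta(k,R)$ be the least-norm solution of the convex problem

$$\min\{\Phi_I(x,\eta):x\in\mathbb X_k,\ \ h_\omega(x)+\alpha\le\eta\ \text{ for }\omega\in R\}.\tag{5}$$

Writing $\theta(k,R)=(x,\eta)$, define its *region* as $A(k,R)=\{\xi:h(x,\xi)<\eta\}$. We use the same definitions when scenarios outside $R$ are added to or deleted from the objective, without renormalizing the weights. If the modified problem has no solution, its region is empty.

**Lemma 2** *Let $\omega\notin R$. If $\omega$ lies in the region computed with $\omega$, or in the region computed without $\omega$, then the two regions coincide.*

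*Proof* Adding $\omega$ can only increase the objective, and leaves it unchanged where $\ell_\omega=0$. It therefore preserves a least-norm solution at which $\ell_\omega=0$.

Conversely, let $\theta=(x,\eta)$ be the least-norm solution with $\omega$, and suppose $h_\omega(x)<\eta$. The two objectives agree near $\theta$. By convexity, $\theta$ also solves the problem without $\omega$. The two solution sets are convex and agree near $\theta$, so $\theta$ has least norm in both. □

Choose a minimizer $(x^\circ,\eta^\circ)$ of $\Phi_I$ attaining $N_I$, and a piece $k^\circ$ containing $x^\circ$. Let $U^\circ=\{\omega\in I:h_\omega(x^\circ)\le\eta^\circ\}$, so that $|U^\circ|=N_I$.

For $R\subseteq U^\circ$, the point $(x^\circ,\eta^\circ+\alpha)$ is feasible in (5) with $k=k^\circ$. Thus $\theta(k^\circ,R)$ belongs to $\{\Phi_I\le\min\Phi_I+\alpha\}$. Let $N^\alpha$ and $a^\alpha$ be the maxima of $N(\cdot)$ and $a(\cdot)$ on this sublevel set. Then

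$$P(A(k^\circ,R))\le a^\alpha,\qquad|\{\omega\in I:\xi_\omega\in A(k^\circ,R)\}|\le N^\alpha.\tag{6}$$

By compactness and upper semicontinuity, $a^\alpha\downarrow a_I$ and $N^\alpha\downarrow N_I$ as $\alpha\downarrow0$.

Let $b\ge m+1$ be an integer and let $\sigma\in(0,1]$. Call $J\subseteq U^\circ$ *$\sigma$-good* if $|J|\le b$ and at most $2b(1-\sigma)/\sigma$ scenarios of $U^\circ$ lie outside $A(k^\circ,J)$. The next lemma combines the arguments of [2] and [4,7].

**Lemma 3** *For every sample, $\sum_{J\ \sigma\text{-good}}\sigma^{|J|}\ge1/2$.*

*Proof* Fix $R\subseteq U^\circ$. Consider the points of $\mathbb X_{k^\circ}\times\mathbb R$ that have a smaller objective than $\theta(k^\circ,R)$, or the same objective and a smaller norm. They form a convex set that misses the feasible set of (5).

The constraints alone are consistent, and the dimension is at most $m+1$. By Helly's theorem, this convex set already misses the feasible set defined by some $J\subseteq R$ with $|J|\le m+1$. Hence $\theta(k^\circ,R')=\theta(k^\circ,R)$ whenever $J\subseteq R'\subseteq R$. In particular, at most $b$ elements $\omega\in R$ have their constraint violated by $\theta(k^\circ,R\setminus\{\omega\})$.

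Now include each element of $U^\circ$ in $R$ independently with probability $\sigma$. For $\omega\in U^\circ$,
$$\Pr\{\theta(k^\circ,R)\text{ violates }\omega\}=\frac{1-\sigma}{\sigma}\Pr\{\omega\in R,\ \theta(k^\circ,R\setminus\{\omega\})\text{ violates }\omega\}.$$
So the expected number of violated constraints from $U^\circ$ is at most $b(1-\sigma)/\sigma$. A scenario whose constraint is satisfied lies in the region, because $\alpha>0$. By Markov's inequality, $R$ contains a $\sigma$-good set with probability at least $1/2$. A union bound finishes the proof. □

We also use the elementary estimate

$$\sum_{J\subseteq I,\,|J|\le b}\sigma^{|J|}\le\sum_{j\le b}\frac{(n\sigma)^j}{j!}\le\Big(\frac{en\sigma}{b}\Big)^b\qquad\text{if }n\sigma\ge b.\tag{7}$$

#### 3.3.2 Proof of the bounds for the VaR rule

*Proof of Theorem 2* Fix an integer $1\le r\le\nu_s$. Consider a piece $k$, a set $J\subseteq I$ with $|J|\le b$, and an $r$-element set $G\subseteq I\setminus J$.

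By Lemma 2, all scenarios of $G$ lie in $A(k,J)$ if and only if they all lie in the region computed without $G$. In that case the two regions are equal. The latter region is independent of the scenarios in $G$, so
$$\mathbb E\big[\mathbf 1\{G\text{ lies in }A(k,J)\}\,P(A(k,J))^{-r}\big]\le1.$$

By (7), there are at most $e^D\binom nr$ such triples $(k,J,G)$. Lemma 3 with $\sigma=1$ supplies a set $J$ such that all of $U^\circ$ lies in $A(k^\circ,J)$. Summing over the triples and using (6), we obtain
$$\mathbb E\left[\frac{(N_I-b)_r}{(n)_r}\,(a^\alpha)^{-r}\right]\le e^D.$$
Here $N_I-b\ge\nu_s\ge r$ by (3). Jensen's inequality gives
$$\mathbb E\ln\frac{N_I+s}{na^\alpha}\le\frac Dr+\frac1r\sum_{j=0}^{r-1}\mathbb E\ln\frac{(N_I+s)(n-j)}{n(N_I-b-j)}.$$

Put $\chi=1-\nu_s/n$. The $j$th logarithm is decreasing in $N_I$, so by (3) it is at most
$$\ln\frac{\nu}{\nu_s}+\ln\frac{\nu_s(n-j)}{n(\nu_s-j)}\le\frac{b+s}{\nu_s}+\frac{\chi j}{\nu_s-j}.$$

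Choose $z=\sqrt{2D/(\chi\nu_s)}$, $y=\nu_sz/(1+z)$ and $r=\lceil y\rceil\le\nu_s$. Then $D/r\le D/\nu_s+D/(z\nu_s)$. The average of $j/(\nu_s-j)$ over $j<r$ is at most $y/(2(\nu_s-y))=z/2$. Hence
$$\mathbb E\ln\frac{N_I+s}{na^\alpha}\le\frac{D+b+s}{\nu_s}+\frac{D}{z\nu_s}+\frac{\chi z}{2}=\frac{D+b+s}{\nu_s}+\sqrt{\frac{2\chi D}{\nu_s}}.$$
Let $\alpha\downarrow0$, use monotone convergence, and apply Lemma 1. □

The logarithm of $n$ in $D$ is the price of specifying a region that contains all of $U^\circ$. To remove it, we approach that region through coarser ones. Coarse regions are cheap to specify, while consecutive fine regions differ in few scenarios.

*Proof of Theorem 1* By enlarging $C$, we may assume $32d\le\nu$ and $s\le\min\{\sqrt n,\nu/2\}$, since otherwise the corresponding claims are trivial. Then $N_I\ge\nu/2$. Let $T\ge0$ be the largest integer with $2^Td\le\nu/32$. Thus

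$$n\le(64/\gamma)\,2^Td.\tag{8}$$

*Step 1: a chain of regions.* Use Lemma 3 with $b=d$ and $\sigma_t=2^{-t}$, for $t=0,\dots,T$. Given the sample, draw $J_0,\dots,J_T$ independently. The set $J_t$ is drawn from the $\sigma_t$-good sets, with probability proportional to $\sigma_t^{|J|}$. Any particular $J$ then has conditional probability at most $2\sigma_t^{|J|}$. By (7), these upper bounds sum to at most
$$L_t:=2(en2^{-t}/d)^d.$$

Set $A_t=A(k^\circ,J_t)$ for $t\le T$. Complete the chain with $A_{T+1}=\Xi$, $J_{T+1}=\emptyset$ and $L_{T+1}=1$. Define
$$\rho_t=\ln\frac{|\{\omega\in I:\xi_\omega\in A_t\}|}{|I|\,P(A_t)}.$$
Then $\rho_{T+1}=0$. Since all of $U^\circ$ lies in $A_0$, (6) gives $\rho_0\ge\ln\frac{N_I}{|I|a^\alpha}$.

*Step 2: one link.* Fix $1\le t\le T+1$. Write $A=A_t$, $A'=A_{t-1}$ and $B=A\cap A'$. Let $N_A$, $N_{A'}$ and $N_B$ count the scenarios of $I\setminus(J_t\cup J_{t-1})$ in these regions. Goodness gives
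$$N_B\ge N_I-3d\,2^{\min\{t,T\}}\ge3\nu/8.$$
On the event $\{N^\alpha=N_I\}$, we also have
$$\max\{N_A,N_{A'}\}-N_B\le\Delta_t:=32d\,2^t/\gamma.$$
This follows from (6) when $t\le T$, and from (8) when $t=T+1$.

Take $r=\lfloor2^{-t/2}\nu/8\rfloor$. The number inside the floor is at least $\sqrt{d\nu}/2>1$. Hence $r\ge2^{-t/2}\nu/16$, and also $N_B-r\ge\nu/4$. Define
$$W_1=\Big(\frac{P(A)}{P(B)}\Big)^r\frac{(N_B)_r}{(N_A)_r},\qquad W_2=\Big(\frac{P(B)}{P(A')}\Big)^r\frac{(N_{A'}+r)_r}{(N_B+r)_r}.$$

First replace $(k^\circ,J_t,J_{t-1})$ by a fixed triple $(k,J,J')$, and condition on the scenarios in $J\cup J'$. The remaining scenarios are i.i.d. The regions depend on them symmetrically, because the nominal probabilities are equal. By Lemma 2, the three regions are stable rules in the sense of the Appendix. Lemma A-1, applied to $B\subseteq A$ and to $B\subseteq A'$, shows that both variables have expectation at most one. It also shows that $P(B)>0$ almost surely when $N_B>0$.

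Now sum over the triples, using the bounds on their selection probabilities from Step 1. For the selected triple, this gives $\mathbb EW_i\le KL_tL_{t-1}$. Since $\ln K\le d$, Jensen's inequality and (8) yield

$$\mathbb E\ln(1+W_i)\le Cd\,(T-t+2),\qquad i=1,2.\tag{9}$$

On $\{N^\alpha=N_I\}$, let $y$ and $z$ be any two of the three counts. The function $u\mapsto\ln\frac{y+u}{z+u}$ has derivative at most $16\Delta_t/\nu^2$ in absolute value for $|u|\le r$. Applying this to each factor of $W_1W_2$, and using $\sum_{j<r}(2j+1)=r^2$, gives
$$\ln(W_1W_2)\ge r\ln\frac{P(A)N_{A'}}{P(A')N_A}-\frac{16\Delta_tr^2}{\nu^2}.$$
The counts omit at most $2d$ scenarios, and $2d/N_{A'}\le6d/\nu$. Therefore, on the same event,

$$\rho_{t-1}-\rho_t\le\frac{\ln(1+W_1)+\ln(1+W_2)}{r}+\frac{16\Delta_tr}{\nu^2}+\frac{6d}{\nu}.\tag{10}$$

*Step 3: summation.* The right side of (10) is nonnegative. By (9) and the choice of $r$, its expectation is at most $Cd\,2^{t/2}(T-t+2)/\nu$. Summing over $t$ gives
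$$\mathbb E\Big[\mathbf 1\{N^\alpha=N_I\}\ln\frac{N_I}{|I|a^\alpha}\Big]\le\frac{Cd}{\nu}\sum_{t=1}^{T+1}2^{t/2}(T-t+2)\le\frac{Cd\,2^{T/2}}{\nu}\le C\sqrt{d/n}.$$

The integrand is at least $-\ln n$. For every sample, the integer $N^\alpha$ equals $N_I$ once $\alpha$ is small enough. Fatou's lemma therefore gives $\mathbb E\ln\frac{N_I}{|I|a_I}\le C\sqrt{d/n}$. Finally,
$$\ln\frac{N_I+s}{na_I}\le\ln\frac{N_I}{|I|a_I}+\frac s{N_I},\qquad\frac s{N_I}\le\frac2{\gamma\sqrt n}.$$
Lemma 1 proves the bound on $\mathbb E\pi_s$. The bound on $\mathbb EZ$ follows from $Z\le n(1-\pi_1)$. □

#### 3.3.3 Proof of exact classification

*Proof of Theorem 3* Correctness follows from (2) and the fact that subsets of ineffective sets are ineffective.

Consider the complete binary splitting tree of the ordered list. The number of assessment problems is one plus twice the number of effective blocks of size at least two. Given the sample, each block is a uniformly random subset of $U(x^*)$ of its size.

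Let $\delta=\min\{1,C\sqrt{d/n}\}$, with $C$ from Theorem 1, enlarged so that $\delta\ge1/\nu$. For $j\ge1$, the blocks with size in $(2^{j-1},2^j]$ are disjoint, so there are at most $2n/2^j$ of them. If $2^j<\nu$, each is effective with conditional probability at most $1-\pi_{2^j}$. If $2^j\ge\nu$, then $2^j\delta\ge1$. By Theorem 1, the expected number of assessment problems is thus at most
$$1+4n\sum_{j\ge1}\min\{2^{-j},\delta\}\le1+4n\delta\big(2+\log_2(1/\delta)\big)\le C\sqrt{nd}\,\ln(e+n/d).\qquad\square$$

*Remark 1* Lemma 1 does not use (A2). Suppose instead that the sets $\{\xi:h(x,\xi)\le\eta\}$ form a class of VC dimension at most $V\ge1$. The largest difference $Y$ between their empirical probabilities on $I$ and their true probabilities satisfies $\mathbb EY\le C\sqrt{V/|I|}$ [15, Sect. 8.3]. By (3), $na_I/(N_I+s)\ge1-(s+nY)/\nu$. Inserting this in (4) and using Bernoulli's inequality proves Theorems 1 and 3 with $V$ in place of $d$. This argument cannot replace the proof above, because general convex costs can give infinite VC dimension even for $m=2$.

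#### 3.3.4 Proof of the lower bounds

*Proof of Theorem 4* Let $l=\min\{n,\max\{m,\lfloor\log_2K\rfloor\}\}$. Then $l\ge1$ and $l\ge\min\{n,d/5\}$. Take $\mathbb X=[0,1]^l$ if $l\le m$, and $\mathbb X=\{0,1\}^l$ otherwise. With $\zeta=(1-\gamma)/3$, draw each cost function as follows.

| Type | Cost | Probability |
|---|---|---|
| zero | $0$ | $1-2\zeta$ |
| top | $2+\frac1{2n}\sum_jx_j$ | $\zeta$ |
| $(j,+)$, $j\le l$ | $x_j$ | $\zeta/(2l)$ each |
| $(j,-)$, $j\le l$ | $2-x_j$ | $\zeta/(2l)$ each |

Let $N_j^\pm$ and $N_{\rm top}$ be the type counts. Let $\mathcal E$ be the event that there are more than $\gamma n$ zero scenarios and at least one top scenario. Since $1-2\zeta>\gamma$, we have $\Pr(\mathcal E^{\mathsf c})\le2e^{-cn}$.

Work on $\mathcal E$, with $n>1/\gamma$. Let $\mathcal F$ be empty, or a singleton of type zero or $(j,+)$. Move total mass $\gamma$ to a top scenario, taking it first from $\mathcal F$ and then from zero scenarios. The resulting distribution attains the upper bound $\Phi_{\Omega\setminus\mathcal F}(x,0)$ in (1). Hence
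$$f^{\rm A}(x;\mathcal F)=\gamma\Big(2+\frac1{2n}\sum_jx_j\Big)+\frac1n\sum_{\omega\notin\mathcal F}h_\omega(x).$$
In particular, zero scenarios are ineffective.

The coefficient of $x_j$ in $f$ is
$$\frac{N_j^+-N_j^-}{n}+\frac{\gamma+N_{\rm top}/n}{2n},$$
and the second term lies in $(0,1/n)$. So $x^*$ is unique, and its VaR is $0$. If $N_j^+=N_j^-$, then $x_j^*=0$, and removing one scenario of type $(j,+)$ makes the coefficient negative. All scenarios of that type are then effective and belong to $U(x^*)$. Thus, on $\mathcal E$,
$$Z\ge\sum_jN_j^+\mathbf 1\{N_j^+=N_j^-\}.$$

The variable $M=N_j^++N_j^-$ is binomial with mean $\mu=\zeta n/l\ge\zeta$. Given $M=2i\ge2$, the $j$th summand has expectation $i\binom{2i}{i}4^{-i}\ge\sqrt i/2$.

With probability at least $c$, the variable $M$ is even and at least $\max\{2,\mu/8\}$. For $\mu\ge16$, this follows from $\Pr(M\text{ even})\ge1/2$ and Chebyshev's bound $\Pr(M<\mu/2)\le1/4$. For $\mu<16$, it follows from $\Pr(M=2)\ge\mu^2e^{-2\mu}/4$. Consequently, for large $n$,
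$$\mathbb E[Z\mathbf 1_{\mathcal E}]\ge c\sqrt{nl}-n\Pr(\mathcal E^{\mathsf c})\ge\tfrac c2\sqrt{nl}.$$

Finally, on $\mathcal E$, condition on the type counts and on $\mathbf h(x^*)$. This fixes the labeling. By exchangeability, the effective scenarios of $U=U(x^*)$ form a uniformly random $Z$-element subset of $U$. Each label in $U$ is therefore wrong with probability at least $\min\{Z,|U|-Z\}/|U|$. Since $|U|-Z\ge\gamma n$, the conditional expected number of errors is at least $\gamma Z$. □

*Remark 2* When $K=1$, the effective scenarios counted in this proof are left undetermined by Theorems 1–3 of [13]. They belong to a non-singleton VaR set with positive worst-case probability, and removing one does not lower the VaR.

*Proof of Theorem 5* Both parts use one construction. Put $w=\lfloor\gamma n\rfloor$ and $\delta=(w+1)/n-\gamma>0$. Let $\mathbb X=\{0,1,\dots,H\}$. Let $\xi$ have $H$ independent Bernoulli coordinates with mean $p_0=\gamma(1-\beta\varepsilon)$, where $\beta\in(0,1)$ is fixed.

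Decision $0$ always costs $0$. Decision $k\ge1$ costs $-M_k$ if coordinate $k$ equals one, and costs $1$ otherwise. Here $M_{H+1}=0$ and $M_k=(M_{k+1}+2)/\delta$. Let $G_k$ be the set of scenarios whose $k$th coordinate equals one.

For $|\mathcal F|\le w$, say that $\mathcal F$ *activates* $k$ if $|G_k\cup\mathcal F|>w$. If it does not, all mass can be moved off $G_k\cup\mathcal F$, and $f^{\rm A}(k;\mathcal F)=1$. If it does, every admissible distribution keeps mass at least $\delta$ on $G_k$, so
$$-M_k\le f^{\rm A}(k;\mathcal F)\le1-\delta M_k=-M_{k+1}-1.$$
The unique optimal decision is therefore the first activated $k$, or $0$ if there is none.

Let $S_j=\Pr(|G_1|\ge j)$. We use the standard estimate [5, Theorem 11.1.4]
$$\Pr(|G_1|=j)\ge(n+1)^{-2}e^{-n\,\mathrm{KL}(j/n\,\|\,p_0)},$$
where KL is the Bernoulli relative entropy. At $j=w+1$, a Taylor expansion gives
$$n\,\mathrm{KL}(j/n\,\|\,p_0)=(1+o(1))\frac{n(\gamma\beta\varepsilon)^2}{2\gamma(1-\gamma)}=(\beta^2+o(1))\ln K.$$
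Hence

$$S_{w+1}\ge K^{-\beta^2-o(1)}.\tag{11}$$

Note also that $\varepsilon\to0$ and $n\varepsilon^2\to\infty$.

*(i)* In Theorem 2, we have $D\sim\ln K$, $\nu_s\sim\gamma n$ and $(D+1+s)/\nu_s=o(\varepsilon)$. This proves the lower bound on the infimum.

For the upper bound, take $H=K-1$. Let $\tau$ be the probability that a fixed $s$-element set $\mathcal F$ activates a given decision. Then
$$p_0^s\tau=\Pr(\mathcal F\subseteq G_1,\ |G_1|>w)\ge S_{w+1}\frac{(w+1)_s}{(n)_s}\ge S_{w+1}\Big(\gamma-\frac sn\Big)^s.$$

If $x^*=k\ge1$, then $|G_k|>w$ and $U(x^*)=G_k$. A random $s$-element subset of $G_k$ can be ineffective only if it activates none of $1,\dots,k-1$. The sets $G_k$ are independent, so
$$\mathbb E\pi_s\le(1-S_{w+1})^H+\sum_{k\ge1}S_{w+1}(1-\tau)^{k-1}\le e^{-HS_{w+1}}+\Big(\frac{p_0}{\gamma-s/n}\Big)^s.$$

By (11), the first term is $o(1/n)$, and hence $o(\varepsilon)$. Since $s/n=o(\varepsilon)$, the second is $\exp(-(\beta+o(1))s\varepsilon)$. Because $s\varepsilon$ is bounded, their sum has the same form. Letting $\beta\uparrow1$ proves (i).

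*(ii)* Take $\beta=1/2$ and $H=\lceil1/S_w\rceil$. By (11), $H\le K-2$ for large $n$. By Chebyshev's inequality, $S_w\to0$. Let $\Gamma=w-\max_k|G_k|$, and put
$$y=\Pr(\Gamma\ge1)=(1-S_w)^H.$$
Then $y\le1/e$ and $y\to1/e$.

For large $n$ and $w-1/\varepsilon\le j<n$, we have $j\ge np_0$ and
$$\frac{\Pr(|G_1|=j+1)}{\Pr(|G_1|=j)}=\frac{(n-j)p_0}{(j+1)(1-p_0)}\le\frac{np_0}{j+1}\le1-\frac\varepsilon3.$$
Thus $S_{w-g}\ge(1+g\varepsilon/3)S_w$ for integers $1\le g\le1/\varepsilon$. By Bernoulli's inequality, $\Pr(\Gamma>g)=(1-S_{w-g})^H\le y^{1+g\varepsilon/3}$. It follows that
$$\Pr(1\le\Gamma\le g)\ge y(1-e^{-g\varepsilon/3})\ge g\varepsilon/20.$$
Therefore

$$\mathbb E\big[\Gamma^{-1};\,\Gamma\ge1\big]=\sum_{g\ge1}\frac{\Pr(1\le\Gamma\le g)}{g(g+1)}\ge c\,\varepsilon\ln(1/\varepsilon).\tag{12}$$

Suppose $\Gamma\ge1$. Then $v(\emptyset)=0$ and every single scenario is ineffective. We claim that each scenario must belong to some ineffective set submitted by the procedure.

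Suppose the procedure stops and some $\omega$ belongs to no such set. Add a decision that costs $1$ in $\omega$ and $-\alpha$ elsewhere, for a small $\alpha>0$. Consider any $\mathcal F$ with $|\mathcal F|\le w$.

- If $\omega\notin\mathcal F$, mass at least $\gamma$ can be placed on $\omega$. The new decision then has worst-case cost at least $\gamma-\alpha>0\ge v(\mathcal F)$.
- If $\omega\in\mathcal F$ and $\mathcal F$ was submitted, then $v(\mathcal F)<0$. The new decision has worst-case cost $-\alpha>v(\mathcal F)$ for small $\alpha$.

All answers are unchanged in the enlarged problem, which has at most $K$ decisions. But $\omega$ is now effective, which contradicts the correctness of the procedure. This proves the claim.

At least $(1-\gamma)n$ scenarios lie outside a largest $G_k$, and an ineffective set contains at most $\Gamma$ of them. So at least $(1-\gamma)n/\Gamma$ sets are submitted. By (12), the expectation is at least $cn\varepsilon\ln(1/\varepsilon)$, which proves (ii). □

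## 4 Discussion and future research

For i.i.d. scenarios with equal nominal probabilities, the comparison with the VaR remains accurate in the presence of ties and integer variables. With $m$ continuous and $l$ binary variables, convex costs and fixed $\gamma$, it makes $O(\sqrt{n(m+l+1)})$ errors in expectation. The expected number of re-solves needed to correct all of them exceeds this bound by at most a logarithmic factor.

These guarantees are averages over the sample, and Example 1 shows that they cannot hold for every fixed scenario set. For convex problems they complement the deterministic conditions of [13], which can be applied before Algorithm 1.

Three questions remain open. We do not know whether the logarithm of $n$ in Theorem 2 can be removed for unequal nominal probabilities. Our lower bound on the number of re-solves covers only finite feasible sets in the stated range of $K$, so convex problems may admit faster exact classification. It would also be interesting to obtain similar bounds for the multistage and Wasserstein models of [14,16].

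## Appendix

### A-1 Moment bounds for stable rules

A *rule* $A$ measurably assigns a subset $A(S)\subseteq\Xi$ to each finite multiset $S$ of points of $\Xi$. It is *stable* if $A(S+\xi)=A(S)$ whenever $\xi\in A(S)$ or $\xi\in A(S+\xi)$. The constant rule $\Xi$ is stable, and so is the intersection of two stable rules.

Let $N_A$ and $M_A$ count the points of $S$ inside and outside $A(S)$, respectively. Write $\mathbb E_u$ for expectation when $S$ consists of $u$ independent draws from $P$.

**Lemma A-1** *Let $B\subseteq A$ be stable rules, and put $a=P(A(S))$ and $\beta=P(B(S))$. Almost surely, $N_B>0$ implies $\beta>0$. Moreover, for integers $r\ge1$,*
$$\mathbb E_u\left[\Big(\frac a\beta\Big)^r\frac{(N_B)_r}{(N_A)_r}\right]\le1,\qquad\mathbb E_u\left[\Big(\frac\beta a\Big)^r\frac{(N_A+r)_r}{(N_B+r)_r}\right]\le1.$$
*Both integrands are defined as zero if $\beta=0$, and the first also if $N_B<r$.*

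*Proof* Let $\varphi(S)\ge0$ be unchanged when a point of $B(S)$ is added to $S$. By stability, the last $r$ of $u+r$ points all lie in the region of the whole sample exactly when they all lie in the region of the first $u$ points. By symmetry and independence, we obtain the Efron-type identity

$$\mathbb E_{u+r}[(N_B)_r\,\varphi]=(u+r)_r\,\mathbb E_u[\beta^r\varphi].\tag{A-1}$$

The corresponding identity holds for $A$. Taking $r=1$ and $\varphi=\mathbf 1\{\beta=0\}$ proves the first claim.

Adding a point of $A(S)$ preserves $a$ and $M_A$. Adding a point of $B(S)$ preserves these as well as $\beta$ and $M_B$.

For the first inequality, we may assume $u\ge r$. Let $\psi=\mathbf 1\{M_A\le u-r\}/(u-M_A)_r$. Applying (A-1) to $B$ and then to $A$, the expectation in question is
$$\mathbb E_u\big[(N_B)_r\mathbf 1\{\beta>0\}(a/\beta)^r\psi\big]\le(u)_r\,\mathbb E_{u-r}[a^r\psi]=\mathbb E_u[(N_A)_r\psi]\le1.$$

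For the second inequality, let
$$\varphi=\mathbf 1\{\beta>0,\ M_B\le u\}\,a^{-r}\frac{(u+r-M_A)_r}{(u+r-M_B)_r}.$$
The expectation in question is $\mathbb E_u[\beta^r\varphi]$. Applying (A-1) to $B$ and then to $A$ once more,
$$\mathbb E_u[\beta^r\varphi]=\frac{\mathbb E_{u+r}[(N_B)_r\varphi]}{(u+r)_r}\le\frac{\mathbb E_{u+r}[(N_A)_r\mathbf 1\{a>0\}a^{-r}]}{(u+r)_r}=\mathbb E_u[\mathbf 1\{a>0\}]\le1.\qquad\square$$
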